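# The Duality Gap of Stochastic Mirror Descent for Relatively Strongly Convex-Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For relatively strongly convex-concave saddle point problems with a relatively bounded operator, $N$ steps of mirror descent reduce the duality gap to $O(1/N)$. We ask whether this remains true when the operator is replaced by an unbiased random estimate that is also relatively bounded. In contrast to minimization, and to the classical theory based on norms, the answer depends on where the noise comes from. Suppose first that the estimate is the operator of a randomly drawn function from the same class. Then the optimal rate $O(1/N)$ is preserved, both in expectation and with high probability. For an arbitrary unbiased estimate, the worst-case expected gap of the same method is of exact order $1/\sqrt N$. A restart procedure with growing regularization restores the rate $O(\log^2N/N)$ for every such estimate. The bounds do not depend on the dimension, and the prox-functions of the two players need not be strongly convex.

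## 1. Introduction and problem statement

Mirror descent is attractive for non-smooth problems with many variables because its steps are cheap and its guarantees do not involve the dimension. The classical guarantees require subgradients to be bounded with respect to a norm in which the prox-function is strongly convex. Relative Lipschitz continuity [9, 17] and relative strong convexity [10] dispense with the norm and use only the Bregman divergence. Stonyakin, Titov, Makarenko and Alkousa [14] combined the operator versions of these two conditions. They obtained the optimal rate $O(M^2/(\mu N))$ for variational inequalities and for the duality gap in saddle point problems. Here $M$ and $\mu$ are the constants of relative boundedness and relative strong monotonicity, and $N$ is the number of iterations. Related work treats adaptive methods [13], generalized smoothness [15], and minimization with inexact subgradients [1].

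In large problems the operator is usually sampled. For minimization this causes no difficulty in the relative setting [3, 9], since the iterates are compared with one fixed minimizer and the noise disappears in expectation. The duality gap compares the output with the opponent's best response, which itself depends on the noise.

In the classical setting, Nemirovski, Juditsky, Lan and Shapiro [11] handle this dependence with an auxiliary mirror descent sequence driven by the noise alone (see also [7]). The rate $O(1/N)$ for the gap in Euclidean strongly convex-concave problems is due to Yan, Xu, Lin, Liu and Yang [16]. The argument of [11] needs the noise produced at the current iterate to be bounded as seen from the auxiliary point. Relative boundedness controls a vector only at the point where it was computed. It is therefore unclear whether the gap estimate of [14] has a stochastic counterpart. To our knowledge this question has not been studied.

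The paper has three main sections and a conclusion. Section 2 proves that the optimal rate survives when the oracle samples a function from the class under consideration. The proof rests on the observation that relative Lipschitz continuity bounds the increments of a function by the divergence taken in either order. Section 3 shows that for general unbiased oracles the exact rate of the same method is $1/\sqrt N$. Section 4 gives a restarted method that is optimal up to a logarithmic factor for all such oracles.

We consider the problem
$$
f^*=\min_{u\in Q_1}\max_{v\in Q_2}f(u,v), \tag{1}
$$
where $Q_1,Q_2$ are compact convex subsets of finite-dimensional spaces and $f$ is continuous and convex-concave. We write $x=(u,v)\in Q=Q_1\times Q_2$. The quality of a point is measured by
$$
\operatorname{Gap}(\hat u,\hat v)=\max_{v\in Q_2}f(\hat u,v)-\min_{u\in Q_1}f(u,\hat v). \tag{2}
$$
Each player has a prox-function $d_i$ that is convex and differentiable on a neighbourhood of $Q_i$. Put $d(x)=d_1(u)+d_2(v)$ and
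$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle. \tag{3}
$$
Thus $V$ is the sum of the divergences $V_1$ and $V_2$ generated by $d_1$ and $d_2$.

We often use the following standard fact. If $\varphi-\kappa d$ is convex on $Q$ for some $\kappa\ge0$, and $a$ is a subgradient of $\varphi$ on $Q$ at $x$, then
$$
\varphi(y)\ge\varphi(x)+\langle a,y-x\rangle+\kappa V(y,x)\qquad\forall y\in Q. \tag{4}
$$
Indeed, the increment of $\varphi-\kappa d$ is at least its directional derivative at $x$. If $x$ minimizes $\varphi$ on $Q$, one can take $a=0$.

**Definition 1.** The function $f$ is *relatively $\mu$-strongly convex-concave* if $f(\cdot,v)-\mu d_1$ and $-f(u,\cdot)-\mu d_2$ are convex for all $u,v$. An *operator of $f$* is a selection $g(x)=(f'_u(u,v),-f'_v(u,v))$ of subgradients of $f(\cdot,v)$ and $-f(u,\cdot)$.

Unless stated otherwise, $f$ has this property with $\mu>0$. Applying (4) in each variable gives
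$$
f(u',v)-f(u,v')\ge\langle g(x),y-x\rangle+\mu V(y,x),\qquad x=(u,v),\ y=(u',v'). \tag{5}
$$

**Definition 2** ([13, 14]). An operator $g$ is *relatively $M$-bounded* if
$$
\langle g(x),x-y\rangle\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q. \tag{6}
$$

**Definition 3.** An *unbiased oracle* is a random operator $G(x,\xi)=(G^u,G^v)$ such that every realization $G(\cdot,\xi)$ is relatively $M$-bounded and $g=\mathbb E\,G(\cdot,\xi)$ is an operator of $f$. It is a *sampling oracle* if, in addition, $f=\mathbb Ef_\xi$, where each $f_\xi$ is continuous and relatively $\mu$-strongly convex-concave and $G(\cdot,\xi)$ is an operator of $f_\xi$.

In both cases $g$ satisfies (6). Each call uses a new independent $\xi$. All maps, including selections of minimizers and saddle points, are taken to be measurable.

**Example 1.** Let $f=\frac1m\sum_{j=1}^mf_j$, where each $f_j$ satisfies Definition 1 and has a relatively $M$-bounded operator. Drawing $j$ uniformly gives a sampling oracle. This covers the regularized Lagrangian of [14, Section 4] with bounded multipliers, when the objective is an empirical risk and all losses and constraints are relatively Lipschitz and relatively strongly convex.

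**Example 2.** Random rounding or sparsification of $g(x)$ can be made unbiased. If the result satisfies (6), it is an unbiased oracle. In general it is not a sampling oracle.

## 2. Mirror descent for relatively strongly convex-concave problems with a sampling oracle

Starting from any $x_1\in Q$, put $G_k=G(x_k,\xi_k)$ and
$$
x_{k+1}=\arg\min_{x\in Q}\{h_k\langle G_k,x\rangle+V(x,x_k)\},\qquad h_k=\frac4{\mu(k+1)},\qquad \hat x=\sum_{k=1}^N\frac{2k}{N(N+1)}\,x_k. \tag{7}
$$
This is the method of [14], whose steps and weights go back to [8], run with the modulus $\mu/2$. The other half of the curvature will absorb the noise. We recall the estimate for one step.

**Lemma 1** ([14, Lemma 1]). *For an unbiased oracle, any $h_k>0$ and any $x\in Q$,*
$$
h_k\langle G_k,x_k-x\rangle\le\frac{h_k^2M^2}2+V(x,x_k)-V(x,x_{k+1}).
$$

*Proof.* By (4), $h_k\langle G_k,x_{k+1}-x\rangle\le V(x,x_k)-V(x,x_{k+1})-V(x_{k+1},x_k)$. By (6), $h_k\langle G_k,x_k-x_{k+1}\rangle\le h_k^2M^2/2+V(x_{k+1},x_k)$. Add the two inequalities. ∎

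Introduce the models
$$
m_k(x)=\langle G_k,x-x_k\rangle+\frac\mu2V(x,x_k).
$$
Multiplying the inequality of Lemma 1 by $k/h_k$, we get
$$
-k\,m_k(x)\le\frac{2M^2}\mu+\frac{\mu k(k-1)}4V(x,x_k)-\frac{\mu k(k+1)}4V(x,x_{k+1}).
$$
Hence, for every unbiased oracle and every realization of the noise,
$$
-\sum_{k=1}^Nk\,m_k(x)\le\frac{2NM^2}\mu\qquad\forall x\in Q. \tag{8}
$$

Condition (6) directly bounds the *decrease* of a convex function from $x$ to $y$ in terms of $V(y,x)$. The next lemma shows that the *increase* obeys the same bound, even though $V(y,x)$ and $V(x,y)$ need not be comparable.

**Lemma 2.** *Let $\varphi$ be continuous and convex on $Q$, with a relatively $M$-bounded selection of subgradients $\varphi'$. Then*
$$
|\varphi(y)-\varphi(x)|\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q.
$$

*Proof.* First, $\varphi(x)-\varphi(y)\le\langle\varphi'(x),x-y\rangle\le M\sqrt{2V(y,x)}$.

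For the other direction put $x_t=x+t(y-x)$ and $D(t)=V(x_t,x)$. Since $V(x,x_t)+V(x_t,x)=tD'(t)$, we have
$$
V(x,x_t)=tD'(t)-D(t)=t^2\big(D(t)/t\big)'.
$$
Condition (6) at the point $x_t$ therefore gives, for $0<t\le1$,
$$
\langle\varphi'(x_t),y-x\rangle\le\frac Mt\sqrt{2V(x,x_t)}=M\sqrt{2\big(D(t)/t\big)'}.
$$
The integral of the left side over $[0,1]$ equals $\varphi(y)-\varphi(x)$. Since $D(t)/t\to0$ as $t\to0$, the Cauchy–Schwarz inequality bounds the integral of the right side by $M\sqrt{2D(1)}$. ∎

Taking in (6) points that differ in one block only, and applying Lemma 2 on $Q_1$ and on $Q_2$, we obtain
$$
|f(u',v)-f(u,v)|\le M\sqrt{2V_1(u',u)},\qquad|f(u,v')-f(u,v)|\le M\sqrt{2V_2(v',v)}. \tag{9}
$$
For a sampling oracle the same bounds hold for each $f_\xi$.

The divergence is also bounded on $Q$. Let $s=V(x,y)+V(y,x)$. Adding (5) for the pairs $(x,y)$ and $(y,x)$ and using (6) gives $\mu s\le\langle g(x)-g(y),x-y\rangle\le2M\sqrt s$. Therefore
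$$
V(x,y)\le4M^2/\mu^2\qquad\forall x,y\in Q. \tag{10}
$$

Now let the oracle be a sampling oracle. For $x=(u,v)$ define
$$
L_k(x)=f(u,v_k)-f(u_k,v),\qquad\Delta_k(x)=f_{\xi_k}(u,v_k)-f_{\xi_k}(u_k,v)-L_k(x).
$$
Let $\mathbb E_k$ denote expectation conditional on $\xi_1,\dots,\xi_{k-1}$. The error $\Delta_k$ has the following properties:
$$
\Delta_k(x_k)=0,\qquad\mathbb E_k\Delta_k(x)=0, \tag{11}
$$
$$
|\Delta_k(x)-\Delta_k(y)|\le4M\sqrt{V(x,y)}, \tag{12}
$$
$$
m_k(x)-L_k(x)\le\Delta_k(x)-\frac\mu2V(x,x_k). \tag{13}
$$
Here (12) follows from (9) for $f$ and $f_{\xi_k}$, together with $\sqrt{2V_1}+\sqrt{2V_2}\le2\sqrt{V_1+V_2}$. Inequality (13) is (5) for $f_{\xi_k}$. Thus the error of the model is dominated by a nonlinear function whose increments are controlled at every point of $Q$.

Put $\gamma=\mu/(32M^2)$ and $\theta(t)=t-\gamma t^2$. By (10)–(12), $|\Delta_k(x)|\le4M\sqrt{V(x,x_k)}\le1/(4\gamma)$. In particular $\frac\mu2V(x,x_k)\ge\gamma\Delta_k(x)^2$. Moreover, $|\theta'(t)|\le3/2$ for $|t|\le1/(4\gamma)$. So (12) and (13) give
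$$
m_k(x)-L_k(x)\le\theta(\Delta_k(x))\le\theta(\Delta_k(y))+6M\sqrt{V(x,y)}\qquad\forall x,y\in Q. \tag{14}
$$

In place of the auxiliary sequence of [11] we follow the maximizers of the accumulated error. Let
$$
H_k(x)=\sum_{j=1}^kj\,\big(m_j(x)-L_j(x)\big),\qquad Z_k=\max_{x\in Q}H_k(x).
$$
For $k\ge2$ let $y_k$ be a maximizer of $H_{k-1}$. It depends only on $\xi_1,\dots,\xi_{k-1}$. Each $L_j-\mu d$ is convex and each $m_j-\frac\mu2d$ is affine. Hence $-H_{k-1}-\frac{\mu k(k-1)}4d$ is convex, and (4) yields
$$
H_{k-1}(x)\le Z_{k-1}-\frac{\mu k(k-1)}4V(x,y_k).
$$
Add $k$ times inequality (14) with $y=y_k$, and maximize over $x$. For $k\ge2$ we get
$$
Z_k\le Z_{k-1}+k\,\theta(\Delta_k(y_k))+\max_{s\ge0}\Big\{6kMs-\frac{\mu k(k-1)}4s^2\Big\}\le Z_{k-1}+k\,\theta(\Delta_k(y_k))+\frac{72M^2}\mu.
$$
Also $Z_1\le\max_t\theta(t)=8M^2/\mu$. Consequently
$$
Z_N\le\frac{72NM^2}\mu+Y,\qquad Y=\sum_{k=2}^Nk\,\theta(\Delta_k(y_k)). \tag{15}
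$$

Since $e^{s-s^2}\le1+s$ for $|s|\le1/4$, property (11) gives $\mathbb E_k\exp\big(\gamma\theta(\Delta_k(y_k))\big)\le1$. By Jensen's inequality the same holds with $\gamma$ replaced by $\gamma k/N$. Conditioning successively, we obtain $\mathbb E\exp(\gamma Y/N)\le1$. Therefore
$$
\mathbb EY\le0,\qquad\mathbb P\Big(Y>\frac{32NM^2}\mu\ln\frac1\delta\Big)\le\delta. \tag{16}
$$

Finally, convex-concavity and (8) show that for every $x=(u,v)$
$$
\frac{N(N+1)}2\big(f(\hat u,v)-f(u,\hat v)\big)\le-\sum_{k=1}^NkL_k(x)=H_N(x)-\sum_{k=1}^Nk\,m_k(x)\le Z_N+\frac{2NM^2}\mu.
$$
Together with (15) and (16), this proves the following result.

**Theorem 1.** *For a sampling oracle, the output of method (7) satisfies*
$$
\mathbb E\operatorname{Gap}(\hat x)\le\frac{148M^2}{\mu(N+1)}.
$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\operatorname{Gap}(\hat x)\le\frac{\big(148+64\ln(1/\delta)\big)M^2}{\mu(N+1)}.
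$$

**Remark 1.** The order $M^2/(\mu N)$ is optimal. When $Q_2$ is a point and $d_1$ is Euclidean, (1) is the minimization of a Lipschitz strongly convex function, for which the matching lower bound is classical [12]. In Example 1, an expected gap $\varepsilon$ costs $O(M^2/(\mu\varepsilon))$ evaluations of individual summands, against $O(mM^2/(\mu\varepsilon))$ for the deterministic method.

**Remark 2.** The argument also covers sampling oracles with $\mu=0$. Suppose $V(x,x_1)\le R^2$ on $Q$, and use the constant step $h=R\sqrt2/(M\sqrt N)$ with uniform averaging. The models $m_k$ are now affine, and Lemma 1 gives $-\sum_km_k\le MR\sqrt{2N}$. Put $H_k=\sum_{j\le k}(m_j-L_j)-\rho V(\cdot,x_1)$ with $\rho=2M\sqrt N/R$. Then $Z_0=0$, and (4), (12), (13) give $Z_k\le Z_{k-1}+\Delta_k(y_k)+4M^2/\rho$ for all $k\ge1$. Hence
$$
\mathbb E\operatorname{Gap}(\hat x)\le\frac1N\Big(MR\sqrt{2N}+\rho R^2+\frac{4NM^2}\rho\Big)\le\frac{6MR}{\sqrt N}.
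$$

**Remark 3.** Suppose that $d$ is 1-strongly convex in some norm and $\|G\|_*\le M$. Then the affine function $\Delta_k(x)=\langle G_k-g(x_k),x-x_k\rangle$ satisfies (11)–(13). In this classical setting Theorem 1 therefore holds for every unbiased oracle. We show next that this is false under relative boundedness.

## 3. The exact rate of mirror descent with an arbitrary unbiased relatively bounded oracle

We begin with the upper bound. Let $x_*=(u_*,v_*)$ be a saddle point. Since $f(u_*,v_k)\le f(u_k,v_*)$, inequality (5) gives $\mathbb E_km_k(x_*)\le-\frac\mu2V(x_*,x_k)$. Then (8) implies
$$
\sum_{k=1}^N\frac{2k}{N(N+1)}\,\mathbb EV(x_*,x_k)\le\frac{8M^2}{\mu^2(N+1)}.
$$
By (9) and $\operatorname{Gap}(x_*)=0$, we have $\operatorname{Gap}(x)\le2M\sqrt{V(x_*,x)}$. The gap is convex and the square root is concave, so
$$
\mathbb E\operatorname{Gap}(\hat x)\le\frac{6M^2}{\mu\sqrt{N+1}}. \tag{17}
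$$

The following example shows that (17) is sharp. A random shock moves one coordinate of $u$ away from the solution. The same shock discourages the second player from using that coordinate, so the error goes unpunished during the run. The best response to the output then exploits many such errors at once.

**Example 3.** Fix $N\ge15$ and put
$$
n=64N,\qquad c=\tfrac1{256},\qquad\alpha=n^{-2},\qquad\beta=n^{-3/2},\qquad\sigma=n^{-1/2}.
$$
Let $Q_1=[0,1]^n$ and $Q_2=[-\sigma,1]^n$. Let $\psi(t)=t^2/2$ for $t\ge0$ and $\psi(t)=t^2/(2\sigma)$ for $t<0$. Write $\mathbf 1$ for the vector of ones and $v_+$ for the coordinatewise positive part. Define
$$
d_1(u)=\frac\alpha2\|u-c\mathbf 1\|_2^2,\qquad d_2(v)=\beta\sum_{i=1}^n\psi(v_i)+\omega(v),\qquad\omega(v)=\frac{\|v_+\|_4^2}{2n},
$$
$$
f(u,v)=\beta\langle u-c\mathbf 1,v\rangle+d_1(u)-d_2(v).
$$
The prox-functions are nonnegative, convex and differentiable. The function $f$ is relatively 1-strongly convex-concave, with operator
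$$
g(u,v)=\big(\beta v+\alpha(u-c\mathbf 1),\ \nabla d_2(v)-\beta(u-c\mathbf 1)\big).
$$
Let $\xi$ equal $0$ with probability $1/2$, and each of $1,\dots,n$ with probability $1/(2n)$. Let $e_1,\dots,e_n$ be the coordinate vectors and $e_0=0$. The vector $\zeta=2ne_\xi-\mathbf 1$ has mean zero. Put
$$
G(u,v,\xi)=g(u,v)+\chi(v)\,(-3\alpha\zeta,\ \beta c\zeta),
$$
where $\chi(v)=1$ if all coordinates of $v$ are nonpositive and $\chi(v)=0$ otherwise.

This oracle satisfies even the two-sided form of (6).

**Lemma 3.** *In Example 3, $|\langle G(x,\xi),x-y\rangle|\le9\sqrt{2V(y,x)}$ for all $x,y\in Q$ and all $\xi$.*

*Proof.* Let $x=(u,v)$ and $y=(u',v')$, and abbreviate $V_1=V_1(u',u)$, $V_2=V_2(v',v)$. We have $\|u-u'\|_2=n\sqrt{2V_1}$ and $\|\zeta\|_2\le2n$. Therefore $\|G^u\|_2\le\beta\sqrt n+\alpha\sqrt n+6\alpha n\le8/n$, and the first block contributes at most $8\sqrt{2V_1}$.

Write $G^v=r+2\chi(v)\beta cn\,e_\xi$. The coordinates of $r-\nabla\omega(v)$ are at most $2\beta$ in absolute value. If $v_+=0$, then $\nabla\omega(v)=0$. Otherwise
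$$
\|\nabla\omega(v)\|_2^2=\frac{\sum_i(v_i)_+^6}{n^2\sum_i(v_i)_+^4}\le\frac1{n^2}.
$$
Thus $\|r\|_2\le3/n$. Since $V_2\ge\frac\beta2\|v-v'\|_2^2$, the vector $r$ contributes at most $3n^{-1/4}\sqrt{2V_2}$.

The remaining term is present only if $v\le0$ and $\xi=i\ne0$. Then $\omega(v)=0$ and $\nabla\omega(v)=0$, so the divergence generated by $\omega$ equals $\omega(v')\ge(v_i')_+^2/(2n)$. Hence $V_2$ is at least the divergence of the scalar function $\beta\psi(t)+t_+^2/(2n)$ at the pair $(v_i',v_i)$. This function is $\frac1n$-strongly convex, so $|v_i-v_i'|\le\sqrt n\sqrt{2V_2}$. The term therefore contributes at most $2c\sqrt{2V_2}$. It remains to note that $3n^{-1/4}+2c\le1$. ∎

Run method (7) with $\mu=1$ from $x_1=(0,0)$. Let $A$ be the event $\xi_1=\dots=\xi_6=0$. Let $S$ be the set of nonzero values taken by $\xi_j$ for $N/2\le j\le3N/4$.

**Lemma 4.** *On the event $A$, we have $\hat u_i\ge2c$ for every $i\in S$.*

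*Proof.* Consider a step of length $h$ from a point with $v\le0$, and put $q=v/\sigma\in[-1,0]^n$. Define
$$
\tilde u=(1-h)u-hq-(3-c)h\mathbf 1+6nh\,e_\xi,\qquad\tilde q=(1-h)q+hu-2cnh\,e_\xi.
$$
The new $u$ is the projection of $\tilde u$ onto $[0,1]^n$. The new $v$ minimizes $d_2(\cdot)-\beta\langle\tilde q,\cdot\rangle$ on $Q_2$. If $\tilde q\le0$, this unique minimizer has coordinates $\sigma\max\{\tilde q_i,-1\}$, because that point minimizes both the separable part and $\omega$.

If $\xi=0$, the point $(0,0)$ does not move. Hence $x_7=(0,0)$ on $A$. For $7\le k\le N$ we have $2/N\le h_k\le1/2$, and in particular $2cnh_k\ge1$. We claim that these steps preserve the inequalities
$$
u_i+q_i\le0,\qquad i=1,\dots,n. \tag{18}
$$
Under (18), $-1\le(1-h)q_i+hu_i\le(2h-1)u_i\le0$. So $\tilde q\le0$, and the formula for the new $v$ applies. There are two cases.

- If $\xi=i$, then $\tilde q_i\le-1$ and $\tilde u_i\ge(6n-3)h\ge1$. The new pair $(u_i,q_i)$ is $(1,-1)$.
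- If $\xi\ne i$, then $\tilde u_i\le(1-h)u_i-h$, and so $\tilde u_i+\tilde q_i\le(1-h)(u_i+q_i)+h(u_i-1)\le0$. The new pair is $(\max\{\tilde u_i,0\},\tilde q_i)$, which satisfies (18).

This proves the claim. The formula for $\tilde u$ also shows that a coordinate of $u$ decreases by at most $4h$ in one step.

Let $\xi_j=i$ with $N/2\le j\le3N/4$. The $i$-th coordinate of $u_{j+1}$ equals 1, and all later steps have $h\le8/N$. This coordinate is therefore at least $1/2$ for $j+1\le k\le j+1+\lfloor N/64\rfloor$. These indices do not exceed $N$, there are more than $N/64$ of them, and each has weight at least $1/N$ in $\hat x$. All iterates $u_k$ are nonnegative, so $\hat u_i\ge1/128=2c$. ∎

We now estimate the gap. The interval $[N/2,3N/4]$ contains at least $N/5$ integers, all larger than 6. Each corresponding step adds a new element to $S$ with conditional probability at least $(n-N)/(2n)\ge1/3$. Hence $S$ is independent of $A$, and $\mathbb E|S|\ge N/15=n/960$.

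Let $t=c/7680$ and $v^S=t\sum_{i\in S}e_i$. Then
$$
d_2(v^S)=\frac{\beta|S|t^2}2+\frac{t^2\sqrt{|S|}}{2n}\le\frac{t^2}{\sqrt n},\qquad f(c\mathbf 1,\hat v)=-d_2(\hat v)\le0.
$$
By Lemma 4, on the event $A$,
$$
\operatorname{Gap}(\hat x)\ge f(\hat u,v^S)-f(c\mathbf 1,\hat v)\ge\beta ct|S|-\frac{t^2}{\sqrt n}.
$$
We have $\beta ct\,\mathbb E|S|\ge8t^2/\sqrt n$ and $\mathbb P(A)=2^{-6}$, and the gap is always nonnegative. Therefore
$$
\mathbb E\operatorname{Gap}(\hat x)\ge\frac{7t^2}{64\sqrt n}=\frac{7t^2}{512\sqrt N}.
$$
For general $M$ and $\mu$, multiply $f$ and $G$ by $M^2/(81\mu)$ and multiply $d$ by $M^2/(81\mu^2)$. This turns the constants $(9,1)$ into $(M,\mu)$ and leaves the iterates of (7) unchanged. We arrive at the following statement.

**Theorem 2.** *For every unbiased oracle, method (7) satisfies (17). Conversely, there is an absolute constant $c_0>0$ with the following property. For all $M,\mu>0$ and $N\ge15$ there are prox-functions, a problem (1), an unbiased oracle and a starting point for which*
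$$
\mathbb E\operatorname{Gap}(\hat x)\ge\frac{c_0M^2}{\mu\sqrt N}.
$$

**Remark 4.** The loss is invisible if the maximum is taken outside the expectation. For fixed $x=(u,v)$, inequality (5) gives $\mathbb E_km_k(x)\le L_k(x)$. By (8), every unbiased oracle therefore satisfies
$$
\max_{u,v}\ \mathbb E\big[f(\hat u,v)-f(u,\hat v)\big]\le\frac{4M^2}{\mu(N+1)}.
$$

**Remark 5.** The loss is not caused by doubling the steps. The function in the example also belongs to the class with modulus $\mu/2$, and for that class (7) uses exactly the steps of [14].

The example also shows that the estimate of [14, Theorem 1] for variational inequalities does not extend to unbiased oracles. Take $N$ so large that $\sigma\le t$, and let $x=(c\mathbf 1,v^S)$. The vector $\nabla d_2(v^S)$ is nonnegative and supported on $S$, and $\langle\nabla d_2(v^S),v^S\rangle=2d_2(v^S)$. Hence $\langle g(x),\hat x-x\rangle\ge\beta ct|S|-4d_2(v^S)$ on $A$. It follows that $\mathbb E\max_{x\in Q}\langle g(x),\hat x-x\rangle\ge t^2/(16\sqrt n)$.

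## 4. Restarted mirror descent for problems with an arbitrary unbiased relatively bounded oracle

The divergence from a fixed point can be estimated for any unbiased oracle. We use such estimates for a sequence of increasingly regularized problems, until the divergence is small enough for (9) to control the gap. The idea is known in the Euclidean setting as recursive regularization [2] and iterative localization [5]. Bassily, Guzmán and Menart [4] applied it to the duality gap of private algorithms.

Here no triangle inequality is available. We regularize one player at a time, and we use Lemma 2 to handle the regularizer inside the mirror step. Let
$$
F(u)=\max_{v\in Q_2}f(u,v).
$$

---

**Algorithm 1.** Mirror descent with regularization of the first player.

**Input:** a centre $\bar u\in Q_1$, a parameter $\lambda\ge0$, a number of steps $T$.

1. Choose any $(u_1,v_1)\in Q$.
2. For $k=1,\dots,T$, compute $G_k=G(u_k,v_k,\xi_k)$ and put
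$$
u_{k+1}=\arg\min_{u\in Q_1}\{\langle G_k^u,u\rangle+\lambda V_1(u,\bar u)+a_kV_1(u,u_k)\},\qquad a_k=\mu+\frac{(\mu+\lambda)(k-1)}2,
$$
$$
v_{k+1}=\arg\min_{v\in Q_2}\{\langle G_k^v,v\rangle+b_kV_2(v,v_k)\},\qquad b_k=\frac{\mu(k+1)}2.
$$

**Output:** $u_{T+1}$.

---

**Lemma 5.** *Let $(z,w)$ be a saddle point of $f(u,v)+\lambda V_1(u,\bar u)$. For every unbiased oracle,*
$$
(\mu+\lambda)\,\mathbb EV_1(z,u_{T+1})\le\eta:=\frac{10M^2}{\mu(T+1)}.
$$

*Proof.* Put $s=V_1(u_{k+1},u_k)$. Applying (4) to the step in $u$ gives
$$
(a_k+\lambda)V_1(z,u_{k+1})\le a_kV_1(z,u_k)-a_ks+\langle G_k^u,z-u_{k+1}\rangle+\lambda V_1(z,\bar u)-\lambda V_1(u_{k+1},\bar u).
$$
By (6), $\langle G_k^u,z-u_{k+1}\rangle\le\langle G_k^u,z-u_k\rangle+M\sqrt{2s}$. By the saddle point property and (9),
$$
\lambda V_1(z,\bar u)-\lambda V_1(u_{k+1},\bar u)\le f(u_{k+1},w)-f(z,v_k)\le f(u_k,w)-f(z,v_k)+M\sqrt{2s}.
$$
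Since $2M\sqrt{2s}-a_ks\le2M^2/a_k$, we obtain
$$
(a_k+\lambda)V_1(z,u_{k+1})\le a_kV_1(z,u_k)+\langle G_k^u,z-u_k\rangle+f(u_k,w)-f(z,v_k)+\frac{2M^2}{a_k}. \tag{19}
$$
Lemma 1, applied on $Q_2$ with step $1/b_k$, gives
$$
b_kV_2(w,v_{k+1})\le b_kV_2(w,v_k)+\langle G_k^v,w-v_k\rangle+\frac{M^2}{2b_k}. \tag{20}
$$
Unbiasedness and (5) give
$$
\mathbb E_k\langle G_k,(z,w)-x_k\rangle+f(u_k,w)-f(z,v_k)\le-\mu V_1(z,u_k)-\mu V_2(w,v_k).
$$

Let $W_k=\mathbb E\big[(\mu+\lambda)V_1(z,u_k)+\mu V_2(w,v_k)\big]$. Note that $a_k+\lambda=(\mu+\lambda)(k+1)/2$ and $a_k\ge b_k$. Adding (19) and (20) and taking expectations, we get
$$
\frac{k+1}2W_{k+1}\le\frac{k-1}2W_k+\frac{5M^2}{\mu(k+1)}.
$$
Multiply by $2k$ and sum over $k=1,\dots,T$. This gives $T(T+1)W_{T+1}\le10TM^2/\mu$. ∎

---

**Algorithm 2.** Restarts of Algorithm 1 with growing regularization.

**Input:** $T\ge1$, $\bar u_0\in Q_1$.

1. Put $P=\lceil\log_2(T+1)\rceil$.
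2. For $p=0,\dots,P$, let $\bar u_{p+1}$ be the output of $T$ steps of Algorithm 1 with centre $\bar u_p$ and parameter $\lambda_p=(2^p-1)\mu$.
3. Put $\hat u=\bar u_{P+1}$.
4. Obtain $\hat v$ by the same procedure with the players exchanged, that is, for the function $(v,u)\mapsto-f(u,v)$ and the oracle $(G^v,G^u)$.

**Output:** $(\hat u,\hat v)$.

---

**Theorem 3.** *For every unbiased oracle, Algorithm 2 makes $N=2(P+1)T$ oracle calls, and*
$$
\mathbb E\operatorname{Gap}(\hat u,\hat v)\le\frac{(40P+10)M^2}{\mu(T+1)}\le\frac{80M^2\log_2^2N}{\mu N}.
$$

*Proof.* Let $z_p$ be the first component of a saddle point of $f+\lambda_pV_1(\cdot,\bar u_p)$, chosen as a function of $\bar u_p$. It minimizes $F+\lambda_pV_1(\cdot,\bar u_p)$. In particular, $F(z_0)=f^*$. Lemma 5, applied conditionally on the earlier stages, gives
$$
\mathbb EV_1(z_p,\bar u_{p+1})\le\frac\eta{2^p\mu}. \tag{21}
$$
For $p\ge1$, comparing $z_p$ with $z_{p-1}$ yields
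$$
F(z_p)\le F(z_p)+\lambda_pV_1(z_p,\bar u_p)\le F(z_{p-1})+\lambda_pV_1(z_{p-1},\bar u_p).
$$
By (21), the last term has expectation at most $2\eta$. Hence $\mathbb EF(z_P)\le f^*+2P\eta$.

By (9), $F(\hat u)-F(z_P)\le M\sqrt{2V_1(z_P,\hat u)}$. Jensen's inequality, (21) and $2^P\ge T+1$ now give
$$
\mathbb E\big[F(\hat u)-F(z_P)\big]\le\frac{\sqrt{20}\,M^2}{\mu(T+1)}\le\frac\eta2.
$$
Thus $\mathbb EF(\hat u)-f^*\le(2P+\frac12)\eta$. By symmetry, the same bound holds for $f^*-\mathbb E\min_uf(u,\hat v)$. Their sum is the first estimate of the theorem.

For the second estimate, use $1/(T+1)\le2(P+1)/N$ and $2^{P+1}\le4T\le N$. ∎

**Remark 6.** An expected gap $\varepsilon\le M^2/(2\mu)$ is reached after
$$
O\Big(\frac{M^2}{\mu\varepsilon}\log^2\frac{M^2}{\mu\varepsilon}\Big)
$$
calls. By Theorem 2, method (7) needs of order $(M^2/(\mu\varepsilon))^2$ calls to guarantee the same accuracy on this class. Algorithm 2 uses $\mu$ and $T$, but does not need to know $M$.

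## 5. Conclusion

Under relative boundedness, two models of noise that give the same rate in the classical theory give different rates. When the oracle samples relatively strongly convex-concave functions, mirror descent retains the optimal duality gap $O(M^2/(\mu N))$, with an exponential tail. When the oracle is only unbiased, the worst-case expected gap of the same method is of order $M^2/(\mu\sqrt N)$. This loss can be avoided, since restarts with growing regularization come within a factor $O(\log^2N)$ of the optimal rate.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 3 is necessary. Our upper bounds also use the saddle point structure and the splitting of the prox-function between the players. They do not determine the best stochastic rate for a general relatively strongly monotone variational inequality, although Remark 5 shows that mirror descent loses its deterministic rate there as well.

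## References

1. Alkousa, M.S., Stonyakin, F.S.: Lipschitz-free mirror descent methods for relatively strongly convex functions with/without absolute and relative inexactness. arXiv:2603.00014 (2026).
2. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS (2018).
3. Antonakopoulos, K., Belmega, E.V., Mertikopoulos, P.: Online and stochastic optimization beyond Lipschitz continuity: a Riemannian approach. ICLR (2020).
4. Bassily, R., Guzmán, C., Menart, M.: Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT (2023).
5. Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in linear time. STOC (2020).
6. Harvey, N.J.A., Liaw, C., Randhawa, S.: Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843 (2019). (The analogue of the tail bound of Theorem 1 for Euclidean minimization.)
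7. Juditsky, A., Nemirovski, A., Tauvel, C.: Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems 1(1), 17–58 (2011).
8. Lacoste-Julien, S., Schmidt, M., Bach, F.: A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002 (2012).
9. Lu, H.: "Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. INFORMS J. Optim. 1(4), 288–303 (2019).
10. Lu, H., Freund, R.M., Nesterov, Yu.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28(1), 333–354 (2018).
11. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19(4), 1574–1609 (2009).
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
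13. Stonyakin, F., Titov, A., Alkousa, M., Savchuk, O., Gasnikov, A.: Adaptive algorithms for relatively Lipschitz continuous convex optimization problems. arXiv:2107.05765 (2021).
14. Stonyakin, F.S., Titov, A.A., Makarenko, D.V., Alkousa, M.S.: Some methods for relatively strongly monotone variational inequalities. arXiv:2109.03314 (2021). In Russian.
15. Titov, A.A., Ablaev, S.S., Alkousa, M.S., Stonyakin, F.S., Gasnikov, A.V.: Some adaptive first-order methods for variational inequalities with relatively strongly monotone operators and generalized smoothness. arXiv:2207.09544 (2022).
16. Yan, Y., Xu, Y., Lin, Q., Liu, W., Yang, T.: Optimal epoch stochastic gradient descent ascent methods for min-max optimization. NeurIPS (2020).
17. Zhou, Y., Portella, V.S., Schmidt, M., Harvey, N.J.A.: Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. NeurIPS (2020).
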